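# Monotone $k$-Submodular Maximization Can Be $k$ Times Harder Than Submodular Maximization under the Same Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

For the standard constraints on the set of selected elements, monotone $k$-submodular maximization can be approximated almost as well as monotone submodular maximization, however large $k$ is. For an arbitrary downward-closed constraint, the only known reduction uses a single label and loses a factor of $k$. In this paper, we show that this loss is unavoidable. For every $k$ and $\varepsilon>0$, we construct a constraint under which monotone submodular maximization has a polynomial-time $(1-1/\mathrm e)$-approximation, whereas a ratio above $1/k+\varepsilon$ for monotone $k$-submodular maximization needs $2^{n^{\Omega(1)}}$ value queries and is NP-hard for succinctly represented functions. With other parameters, the quotient of the two ratios is arbitrarily close to $k$. When $k$ may grow, it is polynomial in the size $n$ of the ground set. The hard functions are sums of $k$ submodular functions, one for each label, so the worst-case multi-agent gap of monotone submodular maximization is exactly $k$. The main step shows that the optimal welfare of $k$ coverage functions can be a factor of $k-\varepsilon$ away from every submodular function.

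**Keywords:** $k$-submodular functions, Multi-agent gap, Inapproximability, Greedy algorithm

## 1. Introduction

A set function $g\colon 2^V\to\mathbb R$ is *submodular* if $g(A)+g(A')\ge g(A\cup A')+g(A\cap A')$ for all $A,A'\subseteq V$. Maximizing such a function models the choice of a set with diminishing returns. If each chosen element must also receive one of $k$ labels, a solution is a tuple $\boldsymbol x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. We write $(k+1)^V$ for the set of these tuples and put $\mathrm{supp}(\boldsymbol x):=\bigcup_iX_i$. A function $f\colon(k+1)^V\to\mathbb R$ is *$k$-submodular* (Huber and Kolmogorov, 2012) if
$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y)$$
for all $\boldsymbol x,\boldsymbol y$. Here the $i$-th sets of $\boldsymbol x\sqcap\boldsymbol y$ and $\boldsymbol x\sqcup\boldsymbol y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$, respectively. The function is *monotone* if enlarging the sets never decreases its value.

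So far, labels have cost very little. Under a matroid constraint, the greedy algorithm keeps its ratio $1/2$ for every $k$ (Sakaue, 2017). Matsuoka and Ohsaka (2021) considered bounded curvature, weak $k$-submodularity, and approximate $k$-submodularity. In all three settings, their ratio under a matroid constraint equals one known for $k=1$, and they suggested that further results on submodular maximization may carry over.

It is natural to ask whether a general principle lies behind these results. *If submodular maximization has a constant-factor approximation under some constraint, does $k$-submodular maximization have one under the same constraint, with a ratio independent of $k$?* Santiago and Shepherd (2018) studied this question for sums of $k$ submodular functions and named the loss the *multi-agent gap*. They obtained a positive answer whenever the algorithm for $k=1$ works through the multilinear relaxation. To our knowledge, no constraint was known to have a loss of $2$ or more, even for general monotone $k$-submodular functions. We show that the worst-case loss is exactly $k$.

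### 1.1. Problem Settings

**Independence System Constraint** An *independence system* is a pair $(V,\mathcal I)$, where $\mathcal I\subseteq 2^V$ is nonempty and closed under taking subsets. Let $n:=|V|$. Total size, matroid, and knapsack constraints on the support are special cases.

**Problem Frameworks** We compare the following two problems over the same independence system.

**Problem 1** *Given a monotone submodular $g\colon2^V\to\mathbb R_{\ge0}$, maximize $g(A)$ subject to $A\in\mathcal I$.*

**Problem 2** *Given a monotone $k$-submodular $f\colon(k+1)^V\to\mathbb R_{\ge0}$, maximize $f(\boldsymbol x)$ subject to $\mathrm{supp}(\boldsymbol x)\in\mathcal I$.*

An algorithm has *ratio* $\rho$ if, on every input, it returns a feasible solution whose expected value is at least $\rho$ times the optimum.

**Separable Functions** A *polymatroid function* is a monotone submodular function that vanishes at $\emptyset$. We call $f$ *separable* if $f(\boldsymbol x)=\sum_if_i(X_i)$ for polymatroid functions $f_1,\dots,f_k$. Such an $f$ is monotone and $k$-submodular.

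All our lower bounds use separable functions. In the query lower bounds, the algorithm knows $\mathcal I$ and has unlimited computation, and one query reveals $f_1(A_1),\dots,f_k(A_k)$ for any sets $A_1,\dots,A_k$, disjoint or not.

### 1.2. Contribution

A ratio $\rho$ for Problem 1 always gives a ratio $\rho/k$ for Problem 2 (Proposition 1). We prove that this cannot be improved.

- (Section 4) The *convolution* of $f_1,\dots,f_k$ maps $A$ to the largest value of $\sum_if_i(A_i)$ over partitions $(A_1,\dots,A_k)$ of $A$. It is within a factor $k$ of the submodular function $\sum_if_i$. We show that no smaller factor is achievable by submodular functions in general, even for coverage functions $f_i$. A gap of $\Omega(k^{1-\varepsilon})$ already occurs on ground sets of size polynomial in $k$.
- (Section 5) We turn these examples into independence systems. For Problem 1, we give a greedy algorithm that calls a list decoder at every step. For Problem 2, we give a query lower bound.
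- (Section 6) For every fixed $k$ and rational $\beta\in(0,1]$, we obtain systems with ratio $1-\mathrm e^{-\beta}$ for Problem 1 and hardness $\beta/k+\varepsilon$ for Problem 2 (Theorem 5). The choice $\beta=1$ gives $1-1/\mathrm e$ against $1/k$, and the quotient tends to $k$ as $\beta\to0$. We also obtain $1-1/\mathrm e$ against $k^{-1+\varepsilon}$ with $n=k^{O(1)}$ (Theorem 6). Hence the loss can be $n^{\Omega(1)}$.

The construction rests on two families of sets. The first is at least as good as the second, on average, for every submodular function, but is $k$ times worse for a certain convolution. We allow arbitrary combinations from the first family and only the combinations from the second family that form codewords of an error-correcting code. For a submodular function, the few codewords that do better than average can be found by decoding. For a $k$-submodular function, one good codeword can be hidden.

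### 1.3. On Applications

*Multi-agent optimization.* For separable functions, Problem 2 asks for a feasible set of goods and its allocation to $k$ agents. Our results show that a good algorithm for one agent can be of no more use than giving everything to the best single agent.

*The extended ground set.* Matsuoka and Ohsaka (2021, footnote 1) point out that a $k$-submodular problem cannot always be rewritten as a submodular problem on $V\times[k]$ with a partition matroid. For separable functions this rewriting is valid, and our results show that it can still destroy approximability. Indeed, the subsets of $V\times[k]$ whose projection lies in $\mathcal I$ inherit the ratio $1-1/\mathrm e$, by maximizing $A\mapsto g(A\times[k])$. Allowing only one copy of each element then lowers the best ratio to $n^{-\Omega(1)}$.

*Curvature.* Bounded curvature is one assumption that does restore a general reduction. Suppose $f(\mathbf 0)=0$ and every marginal gain is at least $1-c$ times the corresponding singleton value. Fixing the best singleton label of each element and maximizing the resulting modular function gives the ratio $(1-c)\rho$. By our results, no bound independent of $k$ survives at $c=1$.

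## 2. Related Works

Table 1 compares the two problems under several constraints.

Table 1: Ratios for monotone objectives. Entries marked "hard" are inapproximability results.

| constraint | submodular | $k$-submodular |
|---|---|---|
| none | $1$ | $\frac{k}{2k-1}$ (Iwata et al., 2016), optimal (Chen, 2026) |
| matroid | $1-\frac1{\mathrm e}$ (Calinescu et al., 2011) | $\frac12$ (Sakaue, 2017) |
| $O(1)$ knapsacks | $1-\frac1{\mathrm e}-\varepsilon$ (Kulik et al., 2009) | $\frac12-\varepsilon$ (Chen et al., 2026) |
| any system (Proposition 1) | $\rho$ | $\rho/k$ |
| Theorem 5 | $1-\mathrm e^{-\beta}$ | hard above $\beta/k+\varepsilon$ |
| Theorem 6, $n=k^{O(1)}$ | $1-\frac1{\mathrm e}$ | hard above $k^{-1+\varepsilon}$ |

The closest work is that of Santiago and Shepherd (2018). For separable functions, they showed that a ratio $\rho$ obtained through the multilinear relaxation gives $(1-1/\mathrm e)\rho$ for any number of agents. They observed that submodular welfare maximization makes this factor tight, and that nothing is lost for matroids and $p$-systems. For minimization, they bounded the gap by $O(\min\{k,\log^2n\})$ for algorithms based on a convex relaxation, and Goel et al. (2009) had shown a logarithmic gap for vertex covers.

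Lehmann et al. (2006) showed that convolution does not preserve submodularity. We determine how far from submodular the result can be. Maxima of modular functions are known to be far from submodular (Badanidiyuru et al., 2012; see also Dobzinski et al., 2021). Lemma 2 is a form of that fact, and Lemma 1 allows us to apply it to convolutions. A different question is whether a $k$-submodular function extends to a nonnegative or monotone submodular function on $V\times[k]$ (Singh et al., 2012; Chaudhury et al., 2026). All our functions have such an extension.

We borrow several techniques. Conditioning on many copies to remove dependence, as in Lemma 1, is familiar from correlation rounding (Raghavendra and Tan, 2012). Lemma 4 follows the decoding of concatenated codes by Guruswami and Sudan (2000). The functions in Section 5.2 adapt the matroids of Balcan and Harvey (2018). Dobzinski and Vondrák (2012) introduced the use of list decoding to turn query lower bounds into computational hardness.

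## 3. Preliminaries

Throughout, $k\ge2$. We write $g(A\mid D):=g(A\cup D)-g(D)$ and omit the braces of singletons. If $g$ is monotone submodular, then $g(\,\cdot\mid D)$ is a polymatroid function. Polymatroid functions and their convolutions are monotone and subadditive.

**Single-Label Reduction** The following observation is folklore.

**Proposition 1** *An algorithm with ratio $\rho$ for Problem 1 yields, with $k$ calls, an algorithm with ratio $\rho/k$ for Problem 2.*

**Proof** Let $g_i(A)$ be the value of $f$ when all of $A$ receives label $i$ and nothing else is selected. This function is monotone submodular. If $(O_1,\dots,O_k)$ is optimal, then each $O_i$ lies in $\mathcal I$, and $k$-submodularity and nonnegativity give $f(O_1,\dots,O_k)\le\sum_ig_i(O_i)$. Run the algorithm on each $g_i$ and return the best result. ■

**Gadgets** Our constructions start from the following finite object.

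**Definition 1** *Let $\Omega$ be a finite set, and let $C_i(e)$ be a nonempty finite set of items for each $e\in\Omega$ and $i\in[k]$. Put $C_i(A):=\bigcup_{e\in A}C_i(e)$ and $\varphi_i(A):=|C_i(A)|$, and let $\varphi^*$ be the convolution of $\varphi_1,\dots,\varphi_k$. Let $\mathcal T,\mathcal Z\subseteq2^\Omega$ be nonempty families with $\bigcup\mathcal Z=\Omega$. These data form a $k$-gadget with parameters $\lambda\ge1$ and $h,z>0$ if the following hold.*

- *(G1) Every polymatroid function $g$ on $\Omega$ satisfies $\frac1{|\mathcal T|}\sum_{T\in\mathcal T}g(T)\le\lambda\max_{Z\in\mathcal Z}g(Z)$.*
- *(G2) $\max_i\varphi_i(T)=h$ for every $T\in\mathcal T$.*
- *(G3) $\varphi^*(Z)\le z$ for every $Z\in\mathcal Z$.*

*The ratio of the gadget is $\sigma:=\lambda z/h$.*

**List Decoding** We use one external algorithm.

**Theorem 1 (Guruswami and Sudan (1999))** *Given $L$ distinct points of $\mathbb F_q^2$ and an integer $d\ge1$, one can list all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dL}$ of the points, in time polynomial in $L$ and $q$.*

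## 4. Convolutions Far from Submodular Functions

In this section, we construct gadgets whose ratio is close to $1/k$.

**Theorem 2** *Fix $\varepsilon\in(0,1)$.*

*(a) For every $k$, there is a $k$-gadget with $\sigma\le(1+\varepsilon)/k$.*

*(b) For every power of two $k$, there is a $k$-gadget with $\sigma\le2k^{-1+\varepsilon}$ that can be written down, including $\mathcal T$ and $\mathcal Z$, in time polynomial in $k$.*

**Corollary 1** *For these gadgets, every submodular $g$ with $\varphi^*\le g\le\alpha\varphi^*$ has $\alpha\ge k/(1+\varepsilon)$ in case (a) and $\alpha\ge k^{1-\varepsilon}/2$ in case (b).*

**Proof** The function $A\mapsto\min_{D\supseteq A}g(D)$ is monotone and submodular. It satisfies the same two bounds because $\varphi^*$ is monotone. Applying (G1) to it gives $h\le\lambda\alpha z$. ■

### 4.1. Invariant Functions

Let $J$ be the disjoint union of *blocks* $J_1,\dots,J_k$, each consisting of $s$ coordinates. A *transversal* is a subset of $J$ with exactly one coordinate in each block. A *word* is an element $e\in\mathbb N^J$, and its *symbols* are the pairs $(a,e_a)$ for $a\in J$. A *renaming* permutes the values in each coordinate separately. A function on finite sets of words is *invariant* if renamings preserve it.

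For nonempty $Y\subseteq J$, a *$Y$-sunflower* is a set of words that are pairwise different in every coordinate of $Y$ and all equal in every other coordinate. Any two $Y$-sunflowers of the same size differ by a renaming. For an invariant polymatroid function $g$, let $\bar g_m(Y)$ be the value of a $Y$-sunflower of size $m$, divided by $m$. By submodularity, $\bar g_m(Y)$ is nonincreasing in $m$. Define
$$\gamma(Y):=\lim_{m\to\infty}\bar g_m(Y),\qquad\gamma(\emptyset):=0 .$$
The key fact is that submodularity on sets of words forces submodularity on sets of coordinates.

**Lemma 1** *If $g$ is an invariant polymatroid function on the finite subsets of $\mathbb N^J$, then $\gamma$ is a polymatroid function on $J$.*

**Proof** Fix a word $e$. A finite set $D$ of words *avoids* $Y$ if no word of $D$ agrees with $e$ in any coordinate of $Y$. We first show that
$$\gamma(Y)=\inf\{g(e\mid D): D\text{ avoids }Y\}.\tag{1}$$
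For $Y=\emptyset$, take $D=\{e\}$. Let $Y\neq\emptyset$, and add the words of a $Y$-sunflower one at a time. Renaming the new word to $e$ turns the earlier words into a set that avoids $Y$. So every marginal gain is at least the infimum, which proves "$\ge$".

Conversely, let $D$ avoid $Y$. Take a $Y$-sunflower of size $m$ that agrees with $e$ outside $Y$ and whose symbols in $Y$ do not occur in $D$. Each of its words can be renamed to $e$ while fixing $D$. Hence $m\bar g_m(Y)\le g(D)+m\,g(e\mid D)$, and letting $m\to\infty$ proves "$\le$".

By (1), $\gamma$ is monotone. For submodularity, let $D$ avoid $Y$ and $D'$ avoid $Y'$. Call the symbols $(a,e_a)$ with $a\notin Y\cup Y'$ *frozen*. After applying to $D'$ a renaming that fixes $e$, we may assume that every symbol common to $D$ and $D'$ is a symbol of $e$, and hence frozen.

Let $D_1,D_2,\dots$ be copies of $D$ in which the symbols that are not frozen are replaced injectively by fresh ones, occurring neither in $e$, $D$, $D'$, nor in another copy. Put $E_t:=D_1\cup\dots\cup D_t$. Then $E_t$ avoids $Y\cup Y'$, and $E_t\cup D\cup D'$ avoids $Y\cap Y'$.

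Exchange the symbols of $D$ that are not frozen with their counterparts in $D_{t+1}$. This renaming maps $D$ to $D_{t+1}$ and fixes $D'$ and $E_t$. Therefore
$$\delta_t:=g(D'\mid E_t)-g(D'\mid E_t\cup D)=g(D'\mid E_t)-g(D'\mid E_{t+1}).$$
The sequence $g(D'\mid E_t)$ is nonnegative and nonincreasing, so $\delta_t\to0$.

Write $E=E_t$. Submodularity and monotonicity give the first line below, and the definition of $\delta_t$ gives the second:
$$\begin{aligned}
g(e\cup E\cup D)+g(e\cup E\cup D')&\ge g(e\cup E\cup D\cup D')+g(e\cup E),\\
g(E\cup D)+g(E\cup D')&=g(E\cup D\cup D')+g(E)+\delta_t .
\end{aligned}$$
Subtracting, and using submodularity and (1), we obtain
$$\begin{aligned}
g(e\mid D)+g(e\mid D')&\ge g(e\mid E\cup D)+g(e\mid E\cup D')\\
&\ge g(e\mid E\cup D\cup D')+g(e\mid E)-\delta_t\\
&\ge\gamma(Y\cap Y')+\gamma(Y\cup Y')-\delta_t .
\end{aligned}$$
Let $t\to\infty$ and take the infimum over $D$ and $D'$. ■

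**Lemma 2** *For every polymatroid function $\gamma$ on $J$, some transversal $Y$ satisfies $\sum_i\gamma(J_i)\le(s+k)\gamma(Y)$.*

**Proof** Let $Y_0:=\emptyset$ and $Y_i:=Y_{i-1}\cup a_i$, where $a_i\in J_i$ maximizes $\gamma(a_i\mid Y_{i-1})$. Then $\gamma(J_i)\le\gamma(Y_k)+s\,\gamma(a_i\mid Y_{i-1})$. Sum over $i$ and take $Y=Y_k$. ■

### 4.2. A Fixed Number of Labels

For integers $m\ge2$ and $M\ge km$, let $\Omega:=[M]^J$, and let $C_i(e)$ be the set of the $s$ symbols of $e$ in block $J_i$. Let $\mathcal T$ consist of all $J_i$-sunflowers of size $M$ in $\Omega$, for all $i\in[k]$. Let $\mathcal Z$ consist of all $Y$-sunflowers of size $m$ in $\Omega$, for all transversals $Y$. Put
$$\lambda:=\frac{M(s+k+1)}{km},\qquad h:=Ms,\qquad z:=m+ks.$$

**Lemma 3** *For fixed $k,s,m$ and all sufficiently large $M$, these data form a $k$-gadget.*

**Proof** Clearly $\lambda\ge1$ and $\mathcal Z$ covers $\Omega$. A $J_i$-sunflower $T$ of size $M$ has $\varphi_i(T)=Ms$ and $\varphi_j(T)=s$ for $j\ne i$, which gives (G2). If $A\subseteq Z\in\mathcal Z$, then $\varphi_i(A)\le|A|+s$ for each $i$, which gives (G3).

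Suppose that (G1) fails for infinitely many $M$, with witnesses $g^M$. Averaging $g^M$ over the renamings of $[M]^J$ preserves the left side of (G1) and does not increase the right side. So we may assume that $g^M$ is invariant. It is nonzero, so we may scale it to have value $1$ on singletons. The failure of (G1) then gives, for every $m'\le M$,
$$\sum_i\bar g^M_{m'}(J_i)\ \ge\ \sum_i\bar g^M_M(J_i)\ >\ (s+k+1)\max_Y\bar g^M_m(Y),$$
where $Y$ ranges over transversals.

There are countably many finite sets $A$ of words, and $0\le g^M(A)\le|A|$ once $M$ is large enough. A diagonal subsequence therefore converges pointwise to an invariant polymatroid function $g$ on the finite subsets of $\mathbb N^J$. Passing to this limit and then letting $m'\to\infty$, we get
$$\sum_i\gamma(J_i)\ge(s+k+1)\max_Y\bar g_m(Y).$$
By Lemmas 1 and 2, the left side is at most $(s+k)\max_Y\bar g_m(Y)$. This is a contradiction, since $\bar g_m(Y)\ge1/m>0$. ■

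**Proof of Theorem 2(a)** The ratio of this gadget is $\frac1k\left(1+\frac{k+1}s\right)\left(1+\frac{ks}m\right)$. Choose $s$, then $m$, and then $M$ sufficiently large. ■

### 4.3. Ground Sets of Polynomial Size

Lemma 3 gives no bound on $M$. We obtain small gadgets by taking powers of one fixed $2$-gadget.

**Proof of Theorem 2(b)** Choose $s$, then $\theta\in(0,1)$, and then $m$ so that
$$1+3/s\le2^{\varepsilon/2},\qquad(1+\theta)(s/\theta)^\theta\le2^{\varepsilon/2},\qquad(m/s)^\theta\ge4 .$$
Fix a $2$-gadget from Lemma 3 for these $s$ and $m$, with parameters $\lambda$ and $h$. For $k=2^t$, take the ground set $\Omega^t$, the labels $[2]^t$, and the item sets
$$C_{(i_1,\dots,i_t)}(e^1,\dots,e^t):=C_{i_1}(e^1)\times\dots\times C_{i_t}(e^t).$$
The two families consist of all products of $t$ members of $\mathcal T$ and of $\mathcal Z$, respectively. The whole description has size $2^{O(t)}=k^{O(1)}$. Condition (G2) holds with $h^t$.

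For (G1), let $g$ be a polymatroid function on $\Omega^t$, and let $T_1,\dots,T_t$ be independent and uniform in $\mathcal T$. The map $A\mapsto\mathbb E[g(A\times T_2\times\dots\times T_t)]$ is a polymatroid function on $\Omega$. We can thus replace $T_1$ by a fixed $Z_1\in\mathcal Z$ at the cost of a factor $\lambda$. Repeating this in each factor proves (G1) with $\lambda^t$.

For (G3), fix $Z=Z_1\times\dots\times Z_t$. Each sunflower $Z_j$ has $2m$ symbols in its transversal and at most $2s$ other symbols, which we call *core* symbols. For $e\in Z_j$, each $C_i(e)$ consists of $s-1$ core symbols and one other symbol. An item covered by $Z$ is a $t$-tuple of symbols. Let its *depth* be its number of core symbols.

Give an item of depth $d$ the weight $(m/s)^d$. The total weight of the items covered by $Z$, over all labels, is at most $(2m+2m)^t$. Hence the number of these items with depth above $\theta t$ is at most $(4m)^t(m/s)^{-\theta t}\le m^t$.

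Next, use the weight $(\theta/s)^d$. One element of $Z$ with one label covers total weight at most $(1+\theta)^t$. It therefore covers at most $(1+\theta)^t(s/\theta)^{\theta t}\le2^{\varepsilon t/2}$ items of depth at most $\theta t$.

Different labels cover disjoint sets of items, and $|Z|=m^t$. So (G3) holds with $2m^t2^{\varepsilon t/2}$, and
$$\sigma=\left(\frac{M(s+3)}{2m}\right)^t\frac{2m^t2^{\varepsilon t/2}}{(Ms)^t}\le2\cdot2^{-t+\varepsilon t}=2k^{-1+\varepsilon}.$$
■

## 5. From Gadgets to Independence Systems

In this section, we fix a $k$-gadget with $\sigma\le1$, a rational $\beta\in(0,1]$, and $\eta$ such that $1/\eta\ge2$ is an integer. Let $\tau:=|\mathcal T|$, and let $r$ be a power of two with
$$r\ge6k\tau|\Omega|/\eta^3.\tag{2}$$
Put $q:=r^{11}$, $P:=\mathbb F_q^3$, and $N:=|P|$. The ground set is $V:=P\times\Omega$, so $n\le r^{34}$. We call the members of $P$ *positions*.

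Enumerate $\mathcal T$ as $T_1,\dots,T_\tau$, and put $T_j:=\emptyset$ for $\tau<j\le r$. Fix a map $\pi\colon\mathbb F_q\to[r]$ whose fibers have equal size. Let $\mathcal U$ be the set of the $q^{r+1}$ polynomials over $\mathbb F_q$ of degree at most $r$. For $u\in\mathcal U$ and $p=(\xi,\mu,\nu)\in P$, define
$$u_p:=\pi(\mu+\nu\,u(\xi)),\qquad S_u:=\bigcup_{p\in P}\{p\}\times T_{u_p}.$$
For distinct $\zeta,\zeta'\in\mathbb F_q$ and uniformly random $(\mu,\nu)$,
$$\bigl(\pi(\mu+\nu\zeta),\ \pi(\mu+\nu\zeta')\bigr)\text{ is uniform on }[r]^2.\tag{3}$$

We call $S_u$ a *code set*, and we call $\{p\}\times Z$ with $p\in P$ and $Z\in\mathcal Z$ a *piece*. Put $\Lambda:=\lambda\tau N/r$ and $B:=\lceil(1+\eta)\beta\Lambda\rceil$.

**Definition 2** *The family $\mathcal I$ consists of all subsets of code sets and all subsets of unions of at most $B$ pieces.*

### 5.1. Submodular Functions

We first show that the polynomials scoring noticeably above average can be found efficiently.

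**Lemma 4** *Given $w\colon P\times[r]\to[0,1]$, put $\bar w(p):=\frac1r\sum_jw(p,j)$. In time polynomial in $r$, one can compute a list containing every $u\in\mathcal U$ with $\sum_p(w(p,u_p)-\bar w(p))\ge N/r^2$.*

**Proof** Fix $\xi$. On functions of $(\mu,\nu,j)$, use the inner product that averages over $(\mu,\nu)$ and sums over $j$. By (3), the functions
$$\chi_\zeta(\mu,\nu,j):=\mathbf 1[\pi(\mu+\nu\zeta)=j]-1/r\qquad(\zeta\in\mathbb F_q)$$
are pairwise orthogonal and have norm at most $1$. The restriction $w_\xi$ of $w$ has squared norm at most $r$. Put $W(\xi,\zeta):=\langle w_\xi,\chi_\zeta\rangle\le1$. Bessel's inequality gives $\sum_\zeta W(\xi,\zeta)^2\le r$.

Mark the point $(\xi,\zeta)$ if $W(\xi,\zeta)\ge1/(2r^2)$. At most $4r^5q$ points are marked. The hypothesis on $u$ says that the average of $W(\xi,u(\xi))$ over $\xi$ is at least $1/r^2$. So the graph of $u$ contains at least $q/(2r^2)$ marked points. Since $q=r^{11}$ and $r>16$, this exceeds $\sqrt{r\cdot4r^5q}$, and Theorem 1 applies. ■

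**Algorithm 1** Greedy Algorithm with List Decoding

> $A\leftarrow\emptyset$, $\mathcal L\leftarrow\emptyset$.
> **repeat** $B$ times
> &emsp;Let $Q$ be a piece maximizing $g(Q\mid A)$, and let $\Delta\leftarrow g(Q\mid A)$.
> &emsp;If $\Delta>0$, add to $\mathcal L$ the list of Lemma 4 for $w(p,j)=g(\{p\}\times T_j\mid A)/(|\Omega|\Delta)$.
> &emsp;$A\leftarrow A\cup Q$.
> **end repeat**
> Return the best set among $A$ and the sets $S_u$ with $u\in\mathcal L$.

**Theorem 3** *Given the gadget, Algorithm 1 runs in time polynomial in $n$ and $|\mathcal Z|$ and has ratio $1-\mathrm e^{-\beta}$ for Problem 1 over $(V,\mathcal I)$.*

**Proof** Every element lies in a piece and so has marginal gain at most $\Delta$. Hence the weights lie in $[0,1]$. The loop can be stopped once $\Delta=0$, which happens after at most $n$ iterations with $\Delta>0$. This gives the running time, and the output is feasible.

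By monotonicity, there is an optimal set $O$ that is a code set or a union of at most $B$ pieces. If $O=S_u$ and $u$ is ever listed, the output is optimal. Otherwise, we claim that in every iteration
$$g(O\mid A)\le B\Delta/\beta.\tag{4}$$
This follows from subadditivity if $O$ is a union of pieces or if $\Delta=0$. So let $O=S_u$ and $\Delta>0$. Applying (G1) to $D\mapsto g(\{p\}\times D\mid A)$ gives $|\Omega|\bar w(p)\le\lambda\tau/r$ for each $p$. As $u$ is not listed,
$$g(S_u\mid A)\le|\Omega|\Delta\sum_pw(p,u_p)\le\left(\Lambda+\frac{|\Omega|N}{r^2}\right)\Delta\le(1+\eta)\Lambda\Delta .$$
The last step uses $\Lambda\ge N/r$ and $|\Omega|\le\eta r$. This proves (4).

By (4), each iteration gains at least $\frac\beta B(g(O)-g(A))$. At the end, $g(O)-g(A)\le(1-\beta/B)^Bg(O)\le\mathrm e^{-\beta}g(O)$. ■

### 5.2. $k$-Submodular Functions

For $A\subseteq V$, put $A_p:=\{e:(p,e)\in A\}$ and $\Phi_i(A):=\sum_p\varphi_i(A_p)$. Thus $\Phi_i$ counts the position–item pairs that $A$ covers with label $i$. Define
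$$R_i:=\frac Nr\sum_{T\in\mathcal T}\varphi_i(T),\qquad R:=\frac{N\tau h}r,\qquad K:=\frac2\eta .$$
We have $N/r\le R_i\le R$, and (3) gives $\Phi_i(S_u)=R_i$ for every $u$.

Two distinct polynomials agree at no more than $r$ values of $\xi$. At every other value, (3) makes their two sets independent, and each is nonempty with probability $\tau/r$. So the number of pairs covered by both code sets with label $i$ is at most
$$(r/q+\tau/r)R_i\le2\tau R_i/r.\tag{5}$$
Write $S_{\mathcal K}:=\bigcup_{u\in\mathcal K}S_u$. By inclusion–exclusion, (5), and (2),
$$\Phi_i(S_{\mathcal K})\ge\left(|\mathcal K|-K(K+1)\tau/r\right)R_i\ge(|\mathcal K|-\eta)R_i\quad\text{if }|\mathcal K|\le K+1.\tag{6}$$

For $\mathcal D\subseteq\mathcal U$, we now lower the values of the code sets indexed by $\mathcal D$. Define
$$H_i(A,\mathcal K):=\Phi_i(A\cup S_{\mathcal K})-(1-\eta)|\mathcal K|R_i,$$
$$f_i^{\mathcal D}(A):=\min\Bigl\{R_i,\ \min_{\mathcal K\subseteq\mathcal D,\ |\mathcal K|\le K}H_i(A,\mathcal K)\Bigr\},\qquad f^{\mathcal D}(\boldsymbol x):=\sum_if_i^{\mathcal D}(X_i).$$
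Taking $\mathcal K=\emptyset$ shows that $f_i^{\mathcal D}\le\Phi_i$.

**Lemma 5** *(a) Each $f_i^{\mathcal D}$ is a polymatroid function.*

*(b) If $\mathcal D\ne\mathcal U$, some feasible $\boldsymbol x$ has $f^{\mathcal D}(\boldsymbol x)\ge R$.*

*(c) Every feasible $\boldsymbol x$ has $f^{\mathcal U}(\boldsymbol x)\le(\beta\sigma+k\eta)R$.*

**Proof** (a) Monotonicity is clear. By (6), $H_i(A,\mathcal K)\ge\eta(|\mathcal K|-1)R_i$. Together with $H_i(\emptyset,\emptyset)=0$, this gives $f_i^{\mathcal D}(\emptyset)=0$.

Consider two sets $A,A'$. If one of them has value $R_i$, the submodular inequality follows from monotonicity and $f_i^{\mathcal D}\le R_i$. Otherwise, let $\mathcal K,\mathcal K'$ attain their values. The lower bound on $H_i$ gives $|\mathcal K|,|\mathcal K'|\le1/\eta$, so $|\mathcal K\cup\mathcal K'|\le K$. Since $\Phi_i$ is monotone and submodular,
$$H_i(A,\mathcal K)+H_i(A',\mathcal K')\ge H_i(A\cup A',\mathcal K\cup\mathcal K')+H_i(A\cap A',\mathcal K\cap\mathcal K').$$
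The right side is at least $f_i^{\mathcal D}(A\cup A')+f_i^{\mathcal D}(A\cap A')$.

(b) Let $u\notin\mathcal D$. For nonempty $\mathcal K\subseteq\mathcal D$ of size at most $K$, (6) gives $H_i(S_u,\mathcal K)\ge(1+\eta(|\mathcal K|-1))R_i\ge R_i$. Hence $f_i^{\mathcal D}(S_u)=R_i=\Phi_i(S_u)$.

Form $\boldsymbol x$ by giving each nonempty $\{p\}\times T_{u_p}$ a label that attains the maximum in (G2). By subadditivity, and since $\Phi_i$ is additive over positions,
$$f_i^{\mathcal D}(X_i)\ge f_i^{\mathcal D}(S_u)-f_i^{\mathcal D}(S_u\setminus X_i)\ge\Phi_i(S_u)-\Phi_i(S_u\setminus X_i)=\Phi_i(X_i).$$
Exactly $N\tau/r$ positions are nonempty, so $\sum_i\Phi_i(X_i)=R$.

(c) If the support lies in a union of at most $B$ pieces, then (G3) and subadditivity give
$$f^{\mathcal U}(\boldsymbol x)\le Bz\le(\beta+2\eta)\Lambda z=(\beta+2\eta)\sigma R\le(\beta\sigma+k\eta)R .$$
Here we used $\eta\Lambda\ge1$. If the support lies in $S_u$, then $f_i^{\mathcal U}(X_i)\le H_i(X_i,\{u\})=\eta R_i$ for each $i$, so $f^{\mathcal U}(\boldsymbol x)\le k\eta R$. ■

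**Theorem 4** *Every randomized algorithm for Problem 2 over $(V,\mathcal I)$ that makes at most $2^r$ queries has ratio at most $\beta\sigma+(k+1)\eta$, even on separable functions.*

**Proof** Take the input $f^{\mathcal U\setminus\{u\}}$ with $u$ uniform in $\mathcal U$. Its optimum is at least $R$. Fix the random choices of the algorithm, run it on $f^{\mathcal U}$, and count its output as one more query. For each query and each $i$, record one set $\mathcal K$ attaining the answer, unless the answer is $R_i$.

At most $kK(2^r+1)\le\eta|\mathcal U|$ polynomials are recorded. If $u$ is not among them, then deleting $u$ changes no answer. In that case the output has value at most $(\beta\sigma+k\eta)R$ by Lemma 5(c). So the expected quotient of the output value by the optimum is at most $\beta\sigma+k\eta+\eta$. ■

## 6. The Worst-Case Loss

In this section, we combine the gadgets of Section 4 with the construction of Section 5.

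### 6.1. A Fixed Number of Labels

**Theorem 5** *Fix $k\ge2$, a rational $\beta\in(0,1]$, and $\varepsilon>0$. There is an infinite sequence of independence systems with the following properties.*

*(a) Problem 1 has a deterministic polynomial-time algorithm with ratio $1-\mathrm e^{-\beta}$.*

*(b) No randomized algorithm with at most $2^{n^{1/34}}$ queries has ratio above $\beta/k+\varepsilon$ for Problem 2, even on separable functions.*

*(c) Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has ratio above $\beta/k+\varepsilon$ for Problem 2 on separable functions whose summands are given by Boolean circuits.*

*Consequently, the factor $k$ in Proposition 1 cannot be replaced by any smaller number.*

**Proof** Take a gadget with $\sigma\le\min\{1,1/k+\varepsilon/2\}$, choose $\eta\le\varepsilon/(2k+2)$, and let $r$ range over the powers of two satisfying (2). Theorems 3 and 4 give (a) and (b), since $n^{1/34}\le r$. The last assertion follows by taking $\varepsilon=\beta^2$ and letting $\beta\to0$.

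For (c), we show that $f_i^{\mathcal D}(A)$ is computable in polynomial time whenever membership in $\mathcal D$ is. The gadget and $\eta$ are constants, and we may take $r$ large. Suppose that $f_i^{\mathcal D}(A)<R_i$ is attained by $\mathcal K$, and let $u\in\mathcal K$. Then $\Phi_i(A)\le(K+1)R_i$.

Since $H_i(A,\mathcal K)\le H_i(A,\mathcal K\setminus\{u\})$, at least $\eta R_i$ of the pairs covered by $S_u$ are also covered by $A\cup S_{\mathcal K\setminus\{u\}}$. By (5), at least $\eta R_i/2$ of them are covered by $A$. Put $w(p,j):=|C_i(A_p)\cap C_i(T_j)|/h\in[0,1]$. For large $r$,
$$\sum_p\bigl(w(p,u_p)-\bar w(p)\bigr)\ge\frac{\eta R_i}{2h}-\frac{\tau\,\Phi_i(A)}{rh}\ge\frac{\eta R_i}{4h}\ge\frac N{r^2}.$$
So $u$ belongs to the list of Lemma 4 for $w$, which depends only on $A$ and $i$. To evaluate $f_i^{\mathcal D}(A)$, it therefore suffices to try the sets of at most $K$ listed members of $\mathcal D$.

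Given a Boolean formula, choose $r$ at least its number of variables and polynomial in its length. Read an assignment from each $u\in\mathcal U$ by taking one bit of each coefficient, and let $\mathcal D$ consist of the polynomials whose assignment does not satisfy the formula. Circuits for the $f_i^{\mathcal D}$ can be built in polynomial time. By Lemma 5, the optimum is at least $R$ if the formula is satisfiable, and at most $(\beta/k+\varepsilon)R$ otherwise. ■

### 6.2. A Growing Number of Labels

**Theorem 6** *For every $\varepsilon\in(0,1)$, there is a constant $C$ such that, for every sufficiently large power of two $k$, some independence system with $k\le n\le k^C$ has the following properties.*

*(a) Problem 1 has a deterministic algorithm with ratio $1-1/\mathrm e$ and running time $n^{O(1)}$, uniformly in $k$.*

*(b) No randomized algorithm with at most $2^{n^{1/34}}$ queries has ratio above $k^{-1+\varepsilon}$ for Problem 2, even on separable functions.*

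*In particular, the multi-agent gap can be as large as $n^\delta$ for an absolute constant $\delta>0$.*

**Proof** Use the gadget of Theorem 2(b) with $\varepsilon/2$ in place of $\varepsilon$. Take $\beta=1$, $\eta=1/k^2$, and the least power of two $r$ satisfying (2). Then $|\mathcal Z|$, $r$, and $n$ are polynomial in $k$, and Theorem 3 gives (a). Theorem 4 bounds the ratio by $2k^{-1+\varepsilon/2}+(k+1)/k^2$, which is at most $k^{-1+\varepsilon}$ for large $k$. ■

## 7. Concluding Remarks

We determined the worst-case cost of passing from monotone submodular to monotone $k$-submodular maximization under a common independence system. Specifically, (i) a convolution of $k$ coverage functions can be a factor arbitrarily close to $k$ away from every submodular function, (ii) the loss in approximation ratio can also be arbitrarily close to $k$, matching the single-label reduction, and (iii) both gaps can be polynomial in the size of the ground set. Any transfer of guarantees with a loss independent of $k$ must therefore use some property of the constraint, the algorithm, or the function.

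Our independence systems are built for the purpose, and we do not know whether a constraint from applications has an unbounded loss. Because Lemma 3 uses compactness, the exponent $\delta$ is not explicit, and its best value remains open.

## References

Ashwinkumar Badanidiyuru, Shahar Dobzinski, Hu Fu, Robert Kleinberg, Noam Nisan, and Tim Roughgarden. Sketching valuation functions. In *SODA*, 2012.

Maria-Florina Balcan and Nicholas J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 47(3):703–754, 2018.

Gruia Calinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6):1740–1766, 2011.

Bhaskar Ray Chaudhury, Jugal Garg, Eklavya Sharma, and Jiaxin Song. Revenue-optimal pricing for budget-constrained buyers in data markets. *arXiv preprint arXiv:2602.13897*, 2026.

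Siyuan Chen. A tight oracle threshold for $k$-submodular maximization. *arXiv preprint arXiv:2610.26677*, 2026.

Siyuan Chen, Suixiang Gao, Zheyu Jiang, and Wenguo Yang. A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. *arXiv preprint arXiv:2610.24505*, 2026.

Shahar Dobzinski and Jan Vondrák. From query complexity to computational complexity. In *STOC*, 2012.

Shahar Dobzinski, Uriel Feige, Michal Feldman, and Renato Paes Leme. Are gross substitutes a substitute for submodular valuations? *arXiv preprint arXiv:2102.13343*, 2021.

Gagan Goel, Chinmay Karande, Pushkar Tripathi, and Lei Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.

Venkatesan Guruswami and Madhu Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 45(6):1757–1767, 1999.

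Venkatesan Guruswami and Madhu Sudan. List decoding algorithms for certain concatenated codes. In *STOC*, 2000.

Anna Huber and Vladimir Kolmogorov. Towards minimizing $k$-submodular functions. In *ISCO*, pages 451–462, 2012.

Satoru Iwata, Shin-ichi Tanigawa, and Yuichi Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, pages 404–413, 2016.

Ariel Kulik, Hadas Shachnai, and Tami Tamir. Maximizing submodular set functions subject to multiple linear constraints. In *SODA*, 2009.

Benny Lehmann, Daniel Lehmann, and Noam Nisan. Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.*, 55(2):270–296, 2006.

Tatsuya Matsuoka and Naoto Ohsaka. Maximization of monotone $k$-submodular functions with bounded curvature and non-$k$-submodular functions. In *ACML*, 2021.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

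Shinsaku Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. *Discrete Optim.*, 23:105–113, 2017.

Richard Santiago and F. Bruce Shepherd. Multi-agent submodular optimization. In *APPROX/RANDOM*, 2018. arXiv:1803.03767.

Ajit Singh, Andrew Guillory, and Jeff Bilmes. On bisubmodular maximization. In *AISTATS*, pages 1055–1063, 2012.
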